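# MINIMAX BOUNDS FOR ESTIMATING THE GROWTH RATE OF A MULTITYPE BRANCHING PROCESS FROM RELATIVE FREQUENCIES

Claude

*Autonomous unpublished manuscript*

Yakovlev and Yanev proposed to fit multitype branching processes by a Gaussian likelihood for the relative frequencies of the types. We study how well any method can recover the growth rate from such data. The model is a $d$-type Galton–Watson process with unknown, strictly positive offspring distributions on $\{0,\dots,K\}^d$, $K\ge4$. Each of $n$ cultures starts from at least $N$ cells of type 1, and its frequencies are recorded once, with a small Gaussian error, within the first $T>d$ generations. Near almost every parameter point, and for $n$ at most polynomial in $N$, the minimax mean squared error is of order $\min\{1,N^\gamma/n\}$. Here $\gamma=0$ for $T\ge d+3$ and $\gamma=1$ for $T=d+1,d+2$, with one exception: $\gamma=3$ for two types and three generations. For two types and two generations we construct a subcritical and a supercritical process, with all moments finite, that polynomially many cultures cannot distinguish.

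*AMS subject classifications.* Primary 60J80, 62M05; secondary 62C20, 92D25.
*Key words and phrases.* Multitype branching processes, relative frequencies, Perron root, minimax lower bound, Edgeworth expansion.

**1. Introduction.** This paper concerns the information that the composition of a branching population carries about its growth. We ask how many large cultures must be examined to estimate the Perron root $\rho$ of the mean matrix when only the proportions of the cell types can be measured.

The long-time behavior of these proportions was studied by Jagers [6] and Mode [8]. Yakovlev and Yanev [11] fixed the time, let the number of ancestors tend to infinity, and proved asymptotic normality. On this basis they proposed an asymptotic likelihood for the means and second moments of the offspring distributions. A sequel [12] lets time grow as well. Gunnarsson, Foo and Leder [5] developed likelihood methods for a continuous-time model of phenotypic switching. They found that the switching rates may be the only parameters that fractions estimate accurately. Wang, Chen, Hu and Zhou [10] used the variance of a fraction to recover the population size in models with given rates. We know of no earlier matching minimax bounds for the growth rate under frequency observations. For inference from counts, see Maaouia and Touati [7].

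More precisely, let $\mathbf Z(t;N)$ be a Bienaymé–Galton–Watson (BGW) process with $d\ge2$ types and $N$ ancestors of type 1. Let $\Delta(t;N)$ be its vector of relative frequencies. Multiplying the mean matrix by a constant does not change the limit of $\Delta(t;N)$ as $N\to\infty$. Information on $\rho$ must therefore come from the fluctuations.

We show that the Gaussian fluctuations first provide this information in generation $d+3$. For shorter experiments the likelihood of [11] is exactly constant along a curve on which $\rho$ varies. Corrections to the normal law still identify $\rho$ if more than $d$ generations are available, but the number of cultures must then grow with $N$. The table gives the order of the number needed for a fixed small accuracy, in the model of Section 2 and near almost every parameter point.

| Last generation available | $d=2$ | $d\ge3$ |
|---|---|---|
| $T\le d$ | at least $N^{K-1}$ | at least $N^{K-1}$ |
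| $T=d+1$ | $N^3$ | $N$ |
| $T=d+2$ | $N$ | $N$ |
| $T\ge d+3$ | $1$ | $1$ |

Section 2 describes the experiment, and Section 3 collects the analytic and algebraic tools. The lower bounds are proved in Section 4. Section 5 contains estimators attaining them when $T>d$, together with two examples. Section 6 discusses the scope of the results.

**2. Experimental background and the statistical model.** We use the serial sacrifice scheme of [11], Section 5. There are $n$ independent cultures. The $i$th starts from a known number $N_i\ge N$ of type 1 cells and is destroyed when examined in generation $t_i\in\{1,\dots,T\}$. The experimenter chooses the design $(t_i,N_i)_{i\le n}$.

An exactly recorded fraction has a reduced denominator that divides the total count. To exclude this arithmetic information, we fix $\beta\in[1/2,1)$ and observe

$$\zeta_i=(\Delta_1(t_i;N_i),\dots,\Delta_{d-1}(t_i;N_i))+N_i^{-\beta}\xi_i. \tag{1}$$

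The $\xi_i$ are independent standard normal vectors, independent of the cultures, and $\Delta=0$ on extinction. For $\beta>1/2$ the error is negligible relative to the fluctuations of the frequencies.

Fix $K\ge4$. The parameter space $\Theta$ consists of all $d$-tuples $\theta$ of strictly positive offspring distributions on $\{0,\dots,K\}^d$. It is open in an affine space, and "almost every" refers to Lebesgue measure. Write $M=\|m_{ij}\|$ for the mean matrix, $\rho=\rho(\theta)$ for its Perron root, and $x_t=e_1M^t$ for the mean of $\mathbf Z(t)=\mathbf Z(t;1)$.

We say that $M$ is in *general position* if any $d$ of $x_0,\dots,x_{d+2}$ are linearly independent. This implies that $M$ is invertible, and it is unaffected by scaling $M$. It fails only on a proper algebraic set of matrices. Indeed, if $M$ has distinct positive eigenvalues and $e_1$ is cyclic, the relevant determinants are nonzero multiples of generalized Vandermonde determinants.

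For $\mathcal U\subset\Theta$, the minimax risk is

$$R_T(n,N;\mathcal U)=\inf\ \sup_{\theta\in\mathcal U}\mathbb E_\theta\{\hat\rho-\rho(\theta)\}^2,$$

where the infimum is over all designs and estimators. Put

$$\gamma=\begin{cases}K-1,&T\le d,\\ 3,&(d,T)=(2,3),\\ 1,&T\in\{d+1,d+2\},\ (d,T)\ne(2,3),\\ 0,&T\ge d+3.\end{cases}\tag{2}$$

For comparison, suppose that counts were available and $T,n\ge d$. Sample means would estimate $x_1,\dots,x_d$ with mean squared error $O(1/(nN))$. Near a matrix in general position, the equations $x_{t+1}=x_tM$ would give the same rate for $\rho$.

**3. Basic notions and preliminary results.** We begin with a single observation time. Let $X$ be a random row vector in $\mathbb R_+^d$ with all moments finite and nonsingular covariance matrix. The estimates below are uniform over any family in which each moment is bounded and the covariance eigenvalues are bounded away from zero.

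Let $S$ be the sum of $N$ independent copies of $X$. Put $\Delta_N=S/\sum_iS_i$, with $\Delta_N=0$ on the exponentially unlikely event $S=0$. Rescaling $X$ does not change $\Delta_N$. Write

$$x=\mathbb EX,\qquad \mu=\sum_ix_i,\qquad p=x/\mu,\qquad o=\mu^{-1}(1,\dots,1)^{\mathsf T}.$$

The Laplace exponent $\psi(z)=-\log\mathbb Ee^{-Xz}$ is smooth on the closed orthant. We use the same letter for its formal Taylor series

$$\psi=\ell+\psi^{(2)}+\psi^{(3)}+\cdots,\qquad \ell(z)=xz,$$

where $\psi^{(k)}$ belongs to the space $\mathcal H_k$ of homogeneous polynomials of degree $k$. We abbreviate $A=\psi^{(2)}$ and $B=\psi^{(3)}$.

For positive $z$ with $\ell(z)=1$, let $s=s(\tau,z)$ solve $\psi(sz)=\tau$. The function $\log(s/\tau)$ is smooth up to $\tau=0$. Series inversion gives

$$\log\frac{s(\tau,z)}{\tau}\sim\sum_{j\ge1}L_j(z)\tau^j,\qquad L_1=-A,\qquad L_2=\tfrac32A^2-B. \tag{3}$$

Each $L_j$ is a linear combination, with universal coefficients, of products $\prod_i\psi^{(k_i)}$ with $k_i\ge2$ and $\sum_i(k_i-1)=j$.

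For real $a$, let $\psi^{[a]}$ be the unique formal series without constant term satisfying

$$\psi^{[a]}(z)=\psi\bigl(z\exp\{a\psi^{[a]}(z)\}\bigr).\tag{4}$$

Its coefficients are polynomials in $a$. Its linear part is $\ell$, its quadratic part is $A+a\ell^2$, and $\psi^{[0]}=\psi$.

In this section $\gamma$ may be any nonnegative integer. We say that $\psi'$ *matches $\psi$ to order $\gamma$* if both have linear part $\ell$ and, for some $a$,

$$\psi'^{(k)}-(\psi^{[a]})^{(k)}\ \text{ is divisible by }\ \ell^{\gamma+2-k},\qquad 2\le k\le\gamma+1.\tag{5}$$

Primes will indicate quantities belonging to a second vector $X'$.

The first proposition starts from the classical representation of moments of ratios by Laplace transforms (see, e.g., [3]). The symbol $[\varepsilon^b]$ extracts a coefficient.

PROPOSITION 1. *Let $\ell(w)=0$ and $b\ge1$. As an asymptotic series in $1/N$,*

$$\mathbb E(\mu\Delta_Nw)^b\sim(-1)^b\,b\sum_{j\ge1}\frac{j!}{N^j}\,[\varepsilon^b]L_j(o+\varepsilon w).\tag{6}$$

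*If $\psi'$ matches $\psi$ to order $\gamma$, then*

$$\mathbb E(\Delta'_Nw)^b-\mathbb E(\Delta_Nw)^b=O(N^{-(b+\gamma)/2}).\tag{7}$$

PROOF. Put $z_\varepsilon=o+\varepsilon w$. For small $\varepsilon$, integration by parts yields

$$\int_0^1\bigl(e^{-N\psi(sz_\varepsilon)}-1\bigr)\frac{ds}{s}=N\int_0^{\psi(z_\varepsilon)}e^{-N\tau}\log s(\tau,z_\varepsilon)\,d\tau .$$

Differentiate $b$ times at $\varepsilon=0$. The left side becomes

$$(-1)^b\int_0^1s^{b-1}\,\mathbb E\{(Sw)^be^{-sSo}\}\,ds.$$

Since $|Sw|\le C\,So$, extending the integral to infinity changes it by at most $C\mathbb Ee^{-So/2}$, which is exponentially small. The extended expression equals $(-1)^b(b-1)!\,\mathbb E(\mu\Delta_Nw)^b$.

On the right side, the terms arising from the upper limit are exponentially small. Apply Taylor's formula in $\tau$ to the smooth function $\partial_\varepsilon^b\log s(\tau,z_\varepsilon)$, and use $N\int_0^\infty e^{-N\tau}\tau^jd\tau=j!N^{-j}$. This proves (6).

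By (4), replacing $\psi$ by $\psi^{[a]}$ multiplies the formal solution $s(\tau,z)$ by $e^{-a\tau}$. It therefore changes $L_1$ by a constant and leaves the other $L_j$ unchanged. The coefficients in (6) are unaffected, so we may compare them assuming $a=0$.

On the line $z_\varepsilon$ we have $\ell=1$, and $\psi^{(k)}$ has degree at most $k\le2(k-1)$ in $\varepsilon$. The difference $\psi'^{(k)}-\psi^{(k)}$ has degree at most $2(k-1)-\gamma$. This follows from (5) for $k\le\gamma+1$ and is automatic for larger $k$. Replacing one factor at a time in each product shows that $L_j'-L_j$ has degree at most $2j-\gamma$. Hence the coefficients in (6) agree when $2j<b+\gamma$, which gives (7). □

Let $W_N$ consist of the first $d-1$ coordinates of $\sqrt N(\Delta_N-p)$. Put $h=N^{1/2-\beta}$. Let $\omega_h$ be the density of $h\xi$ and $f_N$ that of $W_N+h\xi$. Denote by $\phi_D$ the centered normal density with covariance $D$.

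The next proof combines two standard devices: expansions for smooth test functions [4] and transformation of Edgeworth expansions [1].

PROPOSITION 2. *There are a nonsingular covariance matrix $D$ and polynomials $P_1,P_2,\dots$, each depending smoothly on finitely many moments of $X$, with the following property. For every $\kappa>0$, every polynomial $\pi$ and every sufficiently large $J$, the function*

$$g_N(y)=\phi_D(y)\Bigl(1+\sum_{j=1}^JN^{-j/2}P_j(y)\Bigr)\mathbf 1\{|y|\le\log N\}$$

*satisfies*

$$\|f_N-g_N*\omega_h\|_1=O(N^{-\kappa}),\qquad \mathbb E\pi(W_N)=\int\pi g_N+O(N^{-\kappa}).\tag{8}$$

PROOF. Put $V_N=(S-Nx)/\sqrt N$. When $S\neq0$ we have $W_N=\Phi_N(V_N)$, where

$$\Phi_{N,i}(v)=\frac{v_i-p_iu}{\mu+u/\sqrt N},\qquad u=\sum_{j=1}^dv_j,\quad i<d.$$

Let $e_N$ be the Edgeworth density for $V_N$ through order $N^{-J/2}$. It is a normal density times a polynomial in $v$ and $N^{-1/2}$. The expansion of characteristic functions in [2], Section 9, which needs no nonlattice assumption, gives

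$$\bigl|\mathbb Ee^{i\eta\cdot V_N}-\hat e_N(\eta)\bigr|\le CN^{-(J+1)/2}e^{-c|\eta|^2},\qquad|\eta|\le c\sqrt N.\tag{9}$$

Take a smooth, compactly supported function $0\le\chi\le1$ equal to 1 near the origin. All moments of $V_N$ are bounded and $|W_N|\le C\sqrt N$. Inserting the factor $\chi(V_N/N^{1/4})$ therefore changes the quantities in (8) by less than any power of $1/N$.

Consider either of the test functions

$$F(v)=\chi(v/N^{1/4})\,\omega_h(y-\Phi_N(v)),\qquad F(v)=\chi(v/N^{1/4})\,\pi(\Phi_N(v)).$$

For large $N$, all derivatives of $\Phi_N$ of positive order are bounded on their support. Integration by parts gives

$$|\hat F(\eta)|\le C_kN^{C_0}(1+h|\eta|)^{-k}\qquad\text{for every }k,$$

uniformly in $y$, with $C_0$ independent of $k$ and $J$. Since $h\sqrt N=N^{1-\beta}$, the integral of $|\hat F|$ over $|\eta|>c\sqrt N$ is smaller than any power of $1/N$. By Fourier inversion and (9),

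$$\mathbb EF(V_N)-\int Fe_N=O(N^{C_0-(J+1)/2}).$$

For the first test function, integrate this bound over $|y|\le N$. The remaining $y$ contribute negligibly, since $h\le1$ and $|\Phi_N|=O(N^{1/4})$ on the support. Thus, for large $J$, the law of $W_N$ in (8) may be replaced by the image under $\Phi_N$ of $\chi(v/N^{1/4})e_N(v)\,dv$.

To compute this image, use the coordinates $y=\Phi_N(v)$ and $u$. Then $v_i=p_iu+(\mu+u/\sqrt N)y_i$ for $i<d$, and the Jacobian is $(\mu+u/\sqrt N)^{d-1}$. By the Gaussian decay of $e_N$, we may restrict to $|y|,|u|\le\log N$. There, Taylor expansion in $N^{-1/2}$ gives a nonsingular normal density in $(y,u)$ with polynomial corrections and remainder $O(N^{-(J+1)/2}\log^CN)$. Integrating out $u$ gives $g_N$ up to the required error, because Gaussian conditional expectations of polynomials are polynomials. Every coefficient in this construction is smooth in the moments of $X$. □

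Write $H(f,g)=\|\sqrt f-\sqrt g\|_2$ for the Hellinger distance. It satisfies $H^2\le\|f-g\|_1$ and does not increase under convolution with a probability density. For probability laws, $H$ bounds the total variation distance and $H^2$ is subadditive over products.

PROPOSITION 3. *If $\psi'$ matches $\psi$ to order $\gamma$, then for every $\kappa>0$*

$$H(f_N,f_N')\le C(\delta N^{-\gamma/2}+N^{-\kappa}).\tag{10}$$

*Here $\delta$ is the largest difference between corresponding moments of $X$ and $X'$, up to a finite order depending on $\kappa$.*

PROOF. Off extinction, every linear form in $W_N$ equals $\sqrt N\Delta_Nw$ for some $w$ with $\ell(w)=0$. Powers of linear forms span the polynomials. Hence (7) gives $\mathbb E\pi(W_N)-\mathbb E\pi(W_N')=O(N^{-\gamma/2})$ for every $\pi$.

If $\gamma\ge1$, comparison with (8) shows that $D=D'$ and that $\int\pi\phi_D(P_j-P_j')=0$ for all $\pi$ and $j<\gamma$. Thus $P_j=P_j'$ for $j<\gamma$. In all cases, the remaining coefficients and the covariance matrices differ by $O(\delta)$.

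For large $N$ the polynomial factors in $g_N$ and $g_N'$ lie in $[1/2,2]$ on $|y|\le\log N$. Consequently $H(g_N,g_N')\le C\delta N^{-\gamma/2}$. Convolve with $\omega_h$ and apply (8) with $2\kappa$ in place of $\kappa$. □

We now connect successive generations. Suppose that $M$ is invertible. Let $\Psi$ be the column vector of the Laplace exponents of the $d$ offspring distributions. Define $Q_k\in\mathcal H_k^d$ by the formal identity

$$\Psi(M^{-1}y)=y+Q_2(y)+Q_3(y)+\cdots.$$

Monomials of total degree at most $K$ are linearly independent on $\{0,\dots,K\}^d$, and moments and cumulants determine each other polynomially. Therefore

$$\theta\longmapsto(M,Q_2,\dots,Q_K)\quad\text{is a submersion}.\tag{11}$$

In other words, these quantities can locally be varied freely and smoothly within $\Theta$.

Put $\bar M=M/\rho$. Let $\psi_t=\ell_t+A_t+B_t+\cdots$ be the Laplace exponent of $\rho^{-t}\mathbf Z(t)$. Then $\psi_0=\ell_0$ and $\ell_t(z)=e_1\bar M^tz$. Conditioning on generation $t$ gives $\psi_{t+1}(z)=\psi_t(\rho^t\Psi(\rho^{-t-1}z))$, that is,

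$$\psi_{t+1}(\bar M^{-1}y)=\psi_t\bigl(y+\rho^{-t}Q_2(y)+\rho^{-2t}Q_3(y)+\cdots\bigr).$$

In degree $k\ge2$ this reads

$$\psi_{t+1}^{(k)}\circ\bar M^{-1}-\psi_t^{(k)}=\rho^{-(k-1)t}\,\ell_t\circ Q_k+E_{t,k}.\tag{12}$$

The form $E_{t,k}$ depends only on $M,Q_2,\dots,Q_{k-1}$. In particular,

$$E_{t,2}=0,\qquad E_{t,3}=\rho^{-t}\nabla A_t\cdot Q_2.\tag{13}$$

Let $(\ell^m)$ denote the subspace of $\mathcal H_k$ divisible by $\ell^m$; it is zero if $m>k$. The exponents in (2) come from the linear maps

$$\Gamma_{k,m}:\mathcal H_k^d\to\prod_{t=0}^{T-1}\mathcal H_k/(\ell_t^m),\qquad \Gamma_{k,m}Q=(\ell_t\circ Q)_{t<T}.$$

An *annihilator* of $\Gamma_{k,m}$ is a tuple of linear functionals $\Lambda_t$ on $\mathcal H_k/(\ell_t^m)$ such that $\sum_t\Lambda_t(\ell_t\circ Q)=0$ for all $Q$.

PROPOSITION 4. *Let $\ell_0,\dots,\ell_{T-1}$ be arbitrary linear forms, any $d$ or fewer of which are independent.*

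(i) *If $T\le d$, every $\Gamma_{k,m}$ is onto.*

(ii) *If $T\le d+2$, then $\Gamma_{2,1}$ is onto. If $T=d+3$, its range has codimension $d(d-1)/2$.*

(iii) *If $d\ge3$ and $T=d+1$, the range of $\Gamma_{2,2}$ has codimension $(d+1)(d-2)/2$.*

(iv) *Let $d=2$. If $T=3$, then $\Gamma_{2,2}$ is bijective, $\Gamma_{3,2}$ and $\Gamma_{4,1}$ are onto, and the range of $\Gamma_{3,3}$ has codimension 1. If $T=4$, the range of $\Gamma_{2,2}$ has codimension 2.*

(v) *In each of these four cases of positive codimension, and for every nonzero annihilator, the functional $Q\mapsto\sum_tt\,\Lambda_t(\ell_t\circ Q)$ is nonzero.*

PROOF. Part (i) follows from the independence of the forms.

For (ii), let $T=d+2$ and let $(\Lambda_t)$ annihilate $\Gamma_{2,1}$. Taking $Q=qv$ with $q\in\mathcal H_2$ and $v\in\mathbb R^d$ shows that $\sum_t\Lambda_t(q)\ell_t=0$. The linear relations among the $\ell_t$ form a plane, with basis $(\alpha_t),(\alpha_t')$, say. Hence $\Lambda_t=\alpha_tF+\alpha'_tF'$ for two functionals $F,F'$ on $\mathcal H_2$.

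No nonzero relation vanishes at two indices, so $\alpha_s\alpha_t'\ne\alpha_t\alpha_s'$ for $s\ne t$. Both $\Lambda_s$ and $\Lambda_t$ vanish on $\ell_s\ell_t$, and therefore so do $F$ and $F'$. These products span $\mathcal H_2$. Thus the annihilator is zero and $\Gamma_{2,1}$ is onto. The same follows for smaller $T$ by adjoining generic forms.

For $T=d+3$, the rank is consequently at least $(d+2)d(d-1)/2$. The kernel contains all $Q(y)=\lambda(y)y$ with $\lambda\in\mathcal H_1$. So the rank is at most $d^2(d+1)/2-d$, which is the same number. The target has dimension $(d+3)d(d-1)/2$, and (ii) follows.

For $T=d+1$ there is a single relation among the $\ell_t$, and all its coefficients are nonzero. The cokernel of $\Gamma_{k,m}$ is therefore isomorphic to $\mathcal H_k/\sum_t(\ell_t^m)$. Use $\ell_0,\dots,\ell_{d-1}$ as coordinates. For $k\ge2$ the power $\ell_d^k$ contains mixed monomials, so $\ell_0^k,\dots,\ell_d^k$ are independent. This gives (iii) and the assertions about $\Gamma_{2,2}$ and $\Gamma_{3,3}$ for $(d,T)=(2,3)$; there $\Gamma_{2,2}$ acts between spaces of dimension 6.

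In two variables, $(\ell_0^2)+(\ell_1^2)=\mathcal H_3$ and $(\ell_0)+(\ell_1)=\mathcal H_4$, so $\Gamma_{3,2}$ and $\Gamma_{4,1}$ are onto. For $T=4$, the map $\Gamma_{2,2}$ is injective from dimension 6 to dimension 8. This completes (iv).

In each case of (v), the corresponding map for the $T-1$ forms $\ell_1,\dots,\ell_{T-1}$ is onto. If the stated functional vanished, we would have $\Lambda_t=0$ for all $t\ge1$. The annihilator identity would then force $\Lambda_0=0$. □

**4. Lower bounds for the growth rate.** From now on, $\gamma$ is given by (2). Let $P_\theta^{t,N}$ be the law of the observation (1) from one culture with $N$ ancestors, examined in generation $t$.

THEOREM 1. *Let $\theta_0\in\Theta$ have mean matrix $M_0$ in general position and Perron root $\rho_0$, and let $T\ge1$.*

(i) *There is a smooth curve $\theta(r)\in\Theta$, defined for $r$ near $\rho_0$, with $\theta(\rho_0)=\theta_0$ and mean matrix $(r/\rho_0)M_0$, such that*

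$$H\bigl(P_{\theta(r)}^{t,N},P_{\theta_0}^{t,N}\bigr)\le C|r-\rho_0|\,N^{-\gamma/2},\qquad 1\le t\le T,\ N\ge1.\tag{14}$$

(ii) *For every neighborhood $\mathcal U$ of $\theta_0$ there is $c>0$ such that*

$$R_T(n,N;\mathcal U)\ge c\min\{1,N^\gamma/n\},\qquad n,N\ge1.\tag{15}$$

PROOF. Keep $\bar M=M_0/\rho_0$ fixed and set $\rho=r$. The forms $\ell_t$ then do not depend on $r$. Let $\psi_t^0$ be the exponents at $\theta_0$. We choose $Q_2(r),\dots,Q_K(r)$ so that $\psi_t$ matches $\psi_t^0$ to order $\gamma$ for all $t\le T$.

Suppose that $Q_2,\dots,Q_{k-1}$ have been chosen. We have $\ell_{t+1}\circ\bar M^{-1}=\ell_t$ and $\psi_0^{(k)}=0$. By (12), prescribing $\psi_t^{(k)}$ modulo $\ell_t^m$ for $1\le t\le T$ amounts to prescribing $\Gamma_{k,m}Q_k$. If this map is onto, we apply a fixed right inverse to the difference from its value at $\theta_0$. This realizes any smooth prescription that agrees with $\theta_0$ at $r=\rho_0$. Proposition 4 permits the following choices.

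- If $T\le d$, keep $\psi_t^{(2)},\dots,\psi_t^{(K)}$ equal to their values at $\theta_0$.
- If $\gamma=1$, keep $A_t$ fixed modulo $\ell_t$.
- If $\gamma=0$, no condition is needed.
- If $(d,T)=(2,3)$, first keep $A_t$ fixed modulo $\ell_t^2$. Then $A_t=A_t^0+a_t(r)\ell_t^2$, where $a_t$ is smooth and $a_t(\rho_0)=0$. This is the quadratic part of $(\psi_t^0)^{[a_t(r)]}$. Next make the cubic parts of these two series agree modulo $\ell_t^2$, and their quartic parts modulo $\ell_t$.

In every case (5) holds. Leave the remaining $Q_k$, $k\le K$, unchanged. By (11), these choices lift to a smooth curve $\theta(r)$ through $\theta_0$, which we restrict to a compact interval.

The vectors $r^{-t}\mathbf Z(t)$ are uniformly bounded and their moments are smooth in $r$. Their covariance matrices are nonsingular, since $\mathbf Z(t)$ takes each of the values $0,e_1,\dots,e_d$ with positive probability. Proposition 3 with $\kappa=2+\gamma$ gives

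$$H\bigl(P_{\theta(r)}^{t,N},P_{\theta_0}^{t,N}\bigr)\le C\bigl(|r-\rho_0|N^{-\gamma/2}+N^{-2-\gamma}\bigr).$$

This proves (14) when $|r-\rho_0|\ge\delta_N:=N^{-2-\gamma/2}$.

For smaller differences, let $q_r$ be the density of $P_{\theta(r)}^{t,N}$. It is a finite mixture of fixed normal densities, indexed by the family forests up to generation $t$. Each weight is a product of at most $CN$ offspring probabilities, all smooth and positive in $r$. Hence

$$|\partial_rq_r|\le CNq_r,\qquad|\partial_r^2q_r|\le CN^2q_r.$$

With $g=\partial_r\sqrt{q_r}\,|_{r=\rho_0}$, it follows that

$$\|\sqrt{q_r}-\sqrt{q_{\rho_0}}-(r-\rho_0)g\|_2\le CN^2(r-\rho_0)^2.$$

For large $N$, taking $r=\rho_0+\delta_N$ shows that $\|g\|_2\le CN^{-\gamma/2}$. The same inequality then gives (14) for $|r-\rho_0|\le\delta_N$. For bounded $N$, the first derivative bound suffices. This proves (i).

For (ii) we use Le Cam's two-point argument (see [9], Chapter 2). Take $r-\rho_0=c_1\min\{1,(N^\gamma/n)^{1/2}\}$. If $c_1$ is small, then $\theta(r)\in\mathcal U$. Moreover, by (14), the two laws of the whole experiment are within $1/2$ in total variation, whatever the design. Under one of them, any estimator errs by at least $|r-\rho_0|/2$ with probability at least $1/4$. This gives (15). □

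COROLLARY 1. *Under the assumptions of Theorem 1, let $T\le d+2$. The asymptotic likelihood (32) of [11], based on the exact frequencies, is constant along the curve $\theta(r)$ for every design and every data set.*

Indeed, this likelihood depends on $\theta$ only through the limiting means and covariance matrices of the frequencies. Both are constant along the curve when $\gamma\ge1$, by the proof of Proposition 3.

COROLLARY 2. *Suppose in addition that $\rho_0=1$. Every neighborhood of $\theta_0$ contains a subcritical and a supercritical process, not depending on $n$ or $N$, such that the two error probabilities of any test between them based on (1) sum to at least $1-C(n/N^\gamma)^{1/2}$.*

To see this, fix one value of $r$ on each side of 1 and use (14) with the triangle inequality.

**5. Statistical applications and attainability of the bounds.** For $T>d$, the lower bounds are attained using only the first three sample cumulants.

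By (6), the $b$th cumulant tensor of the first $d-1$ coordinates of $\Delta(t;N)$ has an asymptotic expansion $\sum_{j\ge0}c_{b,j}(t)N^{-j}$. The expansion is locally uniform in $\theta$, with smooth coefficients. Define the finite vector

$$I(\theta)=\bigl(c_{b,j}(t):\ 1\le t\le T,\ 1\le b\le3,\ 2j-b\le\gamma\bigr).$$

THEOREM 2. *Let $T\ge d+1$. Almost every $\theta_0\in\Theta$ has a neighborhood $\mathcal U$ with the following properties.*

(i) *There is a bounded Lipschitz function $G$ with $\rho(\theta)=G(I(\theta))$ on $\mathcal U$.*

(ii) *For every $\kappa>0$ there are $c,C>0$ such that*

$$c\min\{1,N^\gamma/n\}\le R_T(n,N;\mathcal U)\le C\min\{1,N^\gamma/n\},\qquad 1\le n\le N^\kappa.\tag{16}$$

PROOF. We may assume that $M_0$ is in general position and that $T$ is the smallest integer above $d$ with the given value of $\gamma$. We construct an equation $F(r,I)=0$ for $\rho$. Each step of the construction is smooth in $I$ on a full neighborhood of $I(\theta_0)$.

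The coefficients $c_{1,0}(t)$ give the limiting frequency vectors $p(t)$, and $p(0)=e_1$. These satisfy $p(t)M=\lambda_tp(t+1)$ with $\lambda_t>0$. Write

$$p(d)=\sum_{t<d}\alpha_tp(t),\qquad p(d+1)=\sum_{t<d}\alpha'_tp(t+1).$$

By general position the coefficients are unique and nonzero, and $\lambda_t/\lambda_d=\alpha'_t/\alpha_t$. This determines $M$ up to a positive factor. Thus $\bar M$, the forms $\ell_t$, and the corresponding $\mu_t,o_t$ are smooth functions of $I$.

Put $m=1$ if $\gamma=0$, and $m=2$ otherwise. By (3) and (6), $c_{2,1}(t)$ determines $A_t$ on $\ker\ell_t$. If $\gamma\ge1$, then $c_{1,1}(t)$ also determines $[\varepsilon]A_t(o_t+\varepsilon w)$ for $w\in\ker\ell_t$. So $I$ determines $A_t$ modulo $\ell_t^m$, and hence the classes

$$v_t=A_{t+1}\circ\bar M^{-1}-A_t\pmod{\ell_t^m},\qquad 0\le t<T.$$

At $I=I(\theta)$, formula (12) gives $v_t\equiv\rho^{-t}\ell_t\circ Q_2$.

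*The case $\gamma\le1$.* By Proposition 4, the range of $\Gamma_{2,m}$ has constant positive codimension. We can therefore choose a nonzero annihilator $(\Lambda_t)$ that is locally smooth in $\bar M$. Set

$$F(r,I)=\sum_tr^t\Lambda_t(v_t).$$

Then $F(\rho,I(\theta))=0$, and

$$\partial_rF(\rho,I(\theta))=\rho^{-1}\sum_tt\,\Lambda_t(\ell_t\circ Q_2).\tag{17}$$

*The case $(d,T)=(2,3)$.* For a trial value $r$, put $Q^r=\Gamma_{2,2}^{-1}((r^tv_t)_{t<3})$. Define

$$A_0^r=0,\qquad A_{t+1}^r\circ\bar M^{-1}=A_t^r+r^{-t}\ell_t\circ Q^r.$$

The vector $I$ determines the terms of order $N^{-2}$ in (6) for $b=1,2,3$. It thus determines the coefficients of $\varepsilon,\varepsilon^2,\varepsilon^3$ in $(\frac32A_t^2-B_t)(o_t+\varepsilon w)$. Define a cubic form $B_t^r$, uniquely modulo $\ell_t^3$, by requiring $\frac32(A_t^r)^2-B_t^r$ to have these same three coefficients. Put $B_0^r=0$.

Choose a locally smooth nonzero annihilator of $\Gamma_{3,3}$, and set

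$$F(r,I)=\sum_{t=0}^2r^{2t}\Lambda_t\bigl(B_{t+1}^r\circ\bar M^{-1}-B_t^r-r^{-t}\nabla A_t^r\cdot Q^r\bigr).$$

Let $I=I(\theta)$. At $r=\rho$ we have $Q^r=Q_2$, $A_t^r=A_t$ and $B_t^r\equiv B_t$. Hence $F(\rho,I(\theta))=0$ by (12) and (13).

For general $r$, the quantities $Q^r$, $A_t^r$ and the class of $B_t^r-B_t$ depend only on $r,M,Q_2$. Consequently, for some smooth function $F_0$,

$$F(r,I(\theta))=\sum_t(r/\rho)^{2t}\Lambda_t(\ell_t\circ Q_3)+F_0(r,M,Q_2).$$

It follows that

$$\partial_rF(\rho,I(\theta))=2\rho^{-1}\sum_tt\,\Lambda_t(\ell_t\circ Q_3)+\partial_rF_0(\rho,M,Q_2).\tag{18}$$

By Proposition 4(v), the expression (17) is a nonzero linear function of $Q_2$ for each fixed $M$. Likewise, (18) is a nonconstant affine function of $Q_3$ for fixed $M,Q_2$. Cover the matrices in general position by countably many open sets on which an annihilator has been chosen. By Fubini's theorem and (11), the derivative is nonzero at almost every $\theta_0$. At such a point the implicit function theorem gives a smooth local solution $r=G(I)$. Multiplying it by a cutoff and shrinking $\mathcal U$ proves (i).

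The lower bound in (ii) is Theorem 1. For the upper bound, choose an integer $J\ge4$ with $2J\ge\kappa+3$. If $n<3TJ$, a constant estimator suffices. Otherwise divide the cultures as evenly as possible among the pairs $(t,iN)$ with $1\le t\le T$ and $1\le i\le J$.

In each group, compute the usual unbiased estimators of the first three cumulants. Subtract the known noise covariance from the second. Since $\beta\ge1/2$, the vectors $\sqrt N(\zeta-p(t))$, in the first $d-1$ coordinates, have bounded sixth moments by (8). The estimator of the $b$th cumulant therefore has mean squared error $O(N^{-b}/n)$. Its expectation is

$$\sum_{j=0}^{J-1}\bigl(c_{b,j}(t)N^{-j}\bigr)\,i^{-j}+O(N^{-J}),\qquad i=1,\dots,J.$$

Inverting the fixed Vandermonde matrix $\|i^{-j}\|$ gives estimators with

$$\mathbb E|\hat c_{b,j}(t)-c_{b,j}(t)|^2\le CN^{2j}\bigl(N^{-b}/n+N^{-2J}\bigr)\le C'N^{2j-b}/n.$$

Thus $\mathbb E|\hat I-I(\theta)|^2\le CN^\gamma/n$ uniformly on $\mathcal U$. Since $G$ is bounded and Lipschitz, $\hat\rho=G(\hat I)$ satisfies (16). □

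EXAMPLE 1. Let $d=2$, as in Example 1 of [11]. A positive $2\times2$ matrix has eigenvalues of different absolute values, and $e_1$ is not a left eigenvector. General position therefore means just $\det M\ne0$.

Near almost every parameter point, the limiting means and variances in five generations determine $\rho$. With four generations they do not. The estimator above then uses the bias of order $1/N$ in the mean frequency, and it needs order $N$ cultures. With three generations it uses terms of order $1/N^2$, including that of the mean, and needs order $N^3$ cultures. By Theorem 1, no design or estimator can reduce these orders.

EXAMPLE 2. We now drop the bound on the number of offspring. *Let $M$ be any positive $2\times2$ matrix and let $c>0$. There are two BGW processes, with mean matrices $M$ and $cM$, nonsingular offspring covariances and all moments finite, whose observations (1) satisfy*

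$$H(P^{t,N},P'^{\,t,N})=O(N^{-\kappa})\qquad\text{for }t=1,2\text{ and every }\kappa>0.\tag{19}$$

The two Perron roots are arbitrary; they may be $1/2$ and $2$, for instance. With $T=2$ and polynomially many cultures, the error probabilities of any test between these processes sum to at least $1-o(1)$.

By Proposition 3 with $\delta=0$, it suffices to give $\mathbf Z'(t)$ and $c^t\mathbf Z(t)$ the same moments for $t=1,2$. This amounts to the formal identities

$$\Psi_1'(z)=\Psi_1(cz),\qquad\Psi_1'(\Psi'(z))=\Psi_1(\Psi(c^2z)).$$

They hold in degree 1. Let $\sigma_{i,k}$ be the $k$th moment tensor of the offspring of type $i$. Since $m_{12}>0$, the identities in degree $k\ge2$ take the form

$$\sigma'_{1,k}=c^k\sigma_{1,k},\qquad\sigma'_{2,k}=c^{2k-1}\sigma_{2,k}+\tau_k,\tag{20}$$

where $\tau_k$ depends only on $\sigma_{1,k}$ and moments of lower order.

Let $\mathcal M_k$ be the convex set of moment sequences, up to order $k$, of finitely supported laws on $\mathbb N_0^2$. Put $\Sigma_k=\sum_{v\in\{0,\dots,k\}^2}v^{\otimes k}$. We claim that if $\mathbf u$ is interior to $\mathcal M_{k-1}$ and $\tau$ is any symmetric $k$-tensor, then $(\mathbf u,\tau+\lambda\Sigma_k)$ is interior to $\mathcal M_k$ for all large $\lambda$.

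To prove the claim, realize the points $\mathbf u'$ near $\mathbf u$ by mixtures of finitely many fixed laws. Their $k$th moments $\sigma(\mathbf u')$ are then bounded. The tensors $v^{\otimes k}$ in $\Sigma_k$ span the symmetric tensors. Hence, for large $\lambda$ and all $(\mathbf u',\tau')$ near $(\mathbf u,\tau)$,

$$\tau'+\lambda\Sigma_k-\sigma(\mathbf u')=\sum_v\nu_vv^{\otimes k}\qquad\text{with all }\nu_v\ge0.$$

Add masses $\nu_vL^{-k}$ at the points $Lv$, normalize, and let the integer $L$ tend to infinity. The moments converge to $(\mathbf u',\tau'+\lambda\Sigma_k)$. A convex set has the same interior as its closure, so the claim follows.

The rows of $M$ and $cM$ are interior to $\mathcal M_1$. At step $k$, take first $\sigma_{1,k}$ and then $\sigma_{2,k}$ to be sufficiently large multiples of $\Sigma_k$. Define the primed moments by (20). By the claim, all four sequences remain interior.

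For each sequence, choose laws realizing its first $k$ orders and let $k\to\infty$. These laws are tight, and each fixed power is uniformly integrable. A subsequential limit on $\mathbb N_0^2$ therefore has all the prescribed moments. Its covariance is nonsingular because its moments up to order 2 are interior to $\mathcal M_2$. The covariances in generations 1 and 2 are then nonsingular as well, and (19) follows.

**6. Discussion and concluding remarks.** For the growth rate in the unrestricted BGW model, these results show how far inference from the normal approximation of [11] can be improved. Near almost every parameter point, higher-order terms shorten the required experiment from $d+3$ generations to $d+1$, at the cost given by (16). At no fixed horizon can frequencies achieve the rate $1/(nN)$ available from counts. For $d<T\le d+2$, larger cultures actually increase the number of cultures required.

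The upper bound is local. It requires $n$ to be at most polynomial in $N$, and it uses several known initial sizes. The lower bound holds for all $n$ and $N$ and at every mean matrix in general position. For $T\le d$ we do not claim that the exponent $K-1$ is sharp, although Example 2 shows that for two types no finite exponent suffices without a bound on the offspring.

The lower bounds use the measurement error in (1), whereas Corollary 1 concerns exact frequencies. They also use the freedom to vary the offspring moments independently. A parametric model that ties the variances to the means, such as the oligodendrocyte model of [11], may exclude the curves of Theorem 1. We have not determined the corresponding exponents for such submodels or for continuous-time processes.
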